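\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{sublemma}{Lemma}
\renewcommand{\thesublemma}{2.\arabic{sublemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\CQ}{CQ}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\MI}{MI}

\title{How Many Alternative Clusterings Can a Dataset Have?\\
A Sharp Quality--Novelty Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
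Kernel methods for alternative clustering search the low dimensional projections of a dataset for partitions that are both good and new. We ask how many such partitions can exist, and prove a sharp threshold. Consider clusterings of arbitrary shape, each with kernel cut at most $\phi$ at bandwidth $\sigma$ in its own projection, any two of which differ on at least a fraction $\delta$ of the data. Let $\kappa=\frac{2}{\pi}\arccos\frac{1}{1+\sigma^2}$. If $\phi<\kappa\delta$, every subgaussian distribution of unit scale in $\R^d$ has only polynomially many in $d$, and so does a sample of size proportional to $d$. If $\phi>\kappa\delta$ and $\delta<1/2$, there can be exponentially many. We also characterize the threshold for every continuous quality measure. The proof rests on a central limit theorem for subgaussian vectors that needs no independence between coordinates.
\end{abstract}

\section{Introduction}

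One dataset can often be grouped in several sensible ways. Web pages, for instance, may be sorted by their topic or by their source. \emph{Alternative clustering} takes the groupings found so far and looks for another one that has high \emph{quality} and is \emph{novel}~\cite{gondek,bae,cui}. Kernel Dimension Alternative Clustering (KDAC)~\cite{niu} does this by running spectral clustering in a learned low dimensional projection, or \emph{view}. Its clusters can therefore have any shape. Wu et al.~\cite{wu18} made KDAC fast enough for interactive use with their Iterative Spectral Method (ISM).

This way of exploring data assumes that good alternatives are scarce. A user who rejects one clustering after another can only hope to reach the one she wants if the supply runs out. It is not clear that it does. There are exponentially many essentially different views of $\R^d$, and each defines its own similarity graph. Every view of pure Gaussian noise can be cut in half, which gives exponentially many nearly independent clusterings of mediocre quality. The question is how much quality one must demand to stop this, when the data are not Gaussian and nothing is known about their structure.

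We show that for subgaussian data, and for two-way clusterings that are nearly independent, it is enough to beat the cut of Gaussian noise by any fixed amount. When less novelty is required, the admissible cut shrinks in exact proportion.

\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We prove a \emph{sharp threshold} for the number of alternative clusterings (Theorem~\ref{thm:main}). It is polynomial in $d$ below the line $\phi=\kappa\delta$, and can be exponential above it. The upper bound assumes no mixture model, no independent views and no cluster shape. It holds for samples of linear size.
\item We locate the threshold for \emph{every continuous quality measure}, including that of KDAC, as the value of a variational problem that does not involve $d$ (Theorem~\ref{thm:general}).
\item We prove a \emph{dimension-free central limit theorem} with a polynomial rate (Lemma~\ref{lem:clt}). It concerns the inner product of an arbitrary subgaussian vector with a random direction whose linear and quadratic forms concentrate.
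\item We deduce a threshold for \emph{user feedback} (Corollary~\ref{cor:labels}). A clustering with cut $\phi$ can be identified to any error above $\phi/\kappa$ from $O(\log d)$ labels. Smaller errors can require $\Omega(d)$ labels.
\end{itemize}

\noindent\textbf{Related Work.}
The guarantees for ISM~\cite{wu18,wu19} concern the local optimality of a single solution. We know of no earlier bound on the number of good alternatives that improves on the $e^{O(d)}$ obtained by discretizing the set of views. For one \emph{fixed} similarity or metric, the number of good clusterings was bounded by Balcan, Blum and Vempala~\cite{bbv} and by Daniely, Linial and Saks~\cite{dls}. In our setting each clustering chooses its own metric. Boutin and Coupkova~\cite{boutin} give a model that is clusterable in many ways. Using unlabeled data to shrink a hypothesis class, as Corollary~\ref{cor:labels} does, follows Balcan and Blum~\cite{bb}.

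Sudakov~\cite{sudakov} and Diaconis and Freedman~\cite{df} showed that most projections of high dimensional data look like Gaussian mixtures; see~\cite{dz} for necessary and sufficient conditions. Such results bound the \emph{measure} of the exceptional views, which leaves room for exponentially many of them. We need a statement about views drawn from an arbitrary large family. Jiang, Lee and Vempala~\cite{jlv} study a central limit theorem for inner products of log-concave vectors, a class that excludes clustered data. Diakonikolas et al.~\cite{dhpt} compare all subgaussian distributions with the Gaussian in order to certify their moments. That comparison loses constant factors, which a sharp threshold cannot afford.

Our argument has the outline of the Majority is Stablest theorem~\cite{moo}: a Gaussian approximation, followed by Borell's inequality~\cite{borell}. Here there is no product structure, and the size of the family takes the place of small influences. Lemma~\ref{lem:select} is a form of the known idea of spending entropy to remove correlations~\cite{rt,eldan}, with a matrix entropy budget of $\log d$ as in~\cite{bh}. We bound correlations by mutual information as in~\cite{rz}.

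\section{Quality and Novelty in Low Dimensional Views}\label{sec:setup}

A \emph{dataset} is a probability space whose points $\omega$ carry features $x=x(\omega)\in\R^d$. A sample of $n$ points is the case of the uniform measure on $\{1,\dots,n\}$. We call $x$, and the dataset, \emph{subgaussian} if
\begin{equation}\label{eq:subg}
\E\, e^{\ip{v}{x}}\le e^{\|v\|^2/2}\qquad\text{for all } v .
\end{equation}
Any distribution with subgaussian tails satisfies \eqref{eq:subg} after centering and rescaling, so \eqref{eq:subg} also fixes the unit in which $\sigma$ is measured. The synthetic Gaussian and moon data of~\cite{wu18} are of this kind, with a scale that does not grow as independent noise features are added.

A \emph{view} is a matrix $W\in\R^{d\times q}$ with $W^TW=I$. A \emph{clustering} is any measurable map $h$ from the dataset to $[k]=\{1,\dots,k\}$. The \emph{profile} of the pair $(W,h)$ is the joint law $\pi$ of $(z,h)$, where $z=W^Tx$. We regard $q$, $k\ge2$ and $\sigma>0$ as fixed while $d$ grows.

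\medskip\noindent\textbf{Novelty:}
Let $\dist(h,h')$ be the minimum of $\Pp(h\ne h')$ over all relabelings of $h'$. Two balanced two-way clusterings are independent exactly when their distance is $1/2$.

\medskip\noindent\textbf{Quality:}
Let $g\sim N(0,I_q)$ be independent of $(z,h)$, and let $e_h\in\R^k$ be the indicator vector of the label. The \emph{kernel cut} is
\begin{equation}\label{eq:cut}
\Cut(\pi)=1-\E\sum_{c\in[k]}\Pp(h=c\mid z+\sigma g)^2=\min_f\ \E\|e_h-f(z+\sigma g)\|^2 ,
\end{equation}
where $f$ takes values in the probability simplex. On a sample, this is the cut of the Gaussian affinity graph with a doubly stochastic normalization. Writing $G_\sigma$ for the $N(0,\sigma^2I)$ density,
\[
\Cut(\pi)=\frac1n\sum_{i,j:\,h_i\ne h_j}\int\frac{G_\sigma(y-z_i)\,G_\sigma(y-z_j)}{\sum_l G_\sigma(y-z_l)}\,dy .
\]
We call $h$ \emph{$\phi$-good} if its cut is at most $\phi$ in some view.

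KDAC normalizes by degrees instead. With $(z',h')$ an independent copy of $(z,h)$, its quality term is
\begin{equation}\label{eq:cq}
\CQ(\pi)=\E\left[\ip{e_h-\E e_h}{e_{h'}-\E e_h}\frac{G_\sigma(z-z')}{\sqrt{D(z)D(z')}}\right],\qquad D(y)=\E\, G_\sigma(y-z).
\end{equation}
In the notation of~\cite{wu18} this is $\frac1n\Tr(U^THD^{-1/2}K_{XW}D^{-1/2}HU)$, evaluated at the indicator matrix $U$ of the clustering.

\medskip\noindent\textbf{Comparing profiles:}
Let $\T$ be the transport distance between laws for the cost $\min\{1,\|z-z'\|+\mathbf 1_{h\ne h'}\}$. We use the same symbol for laws of $z$ alone. It metrizes weak convergence, so the set $\mathcal P$ of profiles with $\E\|z\|^2\le 2q$ is compact. The loss in \eqref{eq:cut} lies in $[0,2]$, and $N(z,\sigma^2I)$ and $N(z',\sigma^2I)$ have total variation distance at most $\|z-z'\|/(2\sigma)$. Hence, for any two laws,
\begin{equation}\label{eq:lip}
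|\Cut(\pi)-\Cut(\pi')|\le(2+1/\sigma)\,\T(\pi,\pi').
\end{equation}
Throughout, $\lesssim$ and the $O(\cdot)$ in exponents hide absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

\section{A Quality--Novelty Threshold}

There is a simple way to manufacture many alternatives: append Gaussian noise features to the data, and let the labels depend on the noise. A \emph{noise model} describes what one view of such data looks like. It consists of a random point $\omega$ together with
\begin{itemize}
\item a subgaussian vector $a(\omega)\in\R^q$ and a $q\times q$ matrix $0\preceq S(\omega)\preceq I$;
\item a fixed $q\times q$ matrix $A$ with $\|A\|\le1$, and $B=(I-A^TA)^{1/2}$;
\item laws $\pi_\omega$ on $\R^q\times[k]$ whose first marginals are $N(A^Ta(\omega),\,BS(\omega)B)$.
\end{itemize}
Its profile is $\pi=\E\,\pi_\omega$, which lies in $\mathcal P$ because $\Tr(A^TA)+\Tr(B^2)=q$. If $p_\omega\in\R^k$ is the label marginal of $\pi_\omega$, its \emph{disagreement} is
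\[
\dis=\E\,[1-\|p_\omega\|^2].
\]
This is the chance that a point changes label when its noise is redrawn. We will show that noise models are the \emph{only} source of more than polynomially many alternatives.

\subsection{Counting Guarantees}

\begin{theorem}\label{thm:main}
Let $\kappa=\frac2\pi\arccos\frac1{1+\sigma^2}$, and let $\phi,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose $\phi<\kappa\delta$. For all $q,k$ there are $C_0$ and $R$, independent of $d$ and of the data, with the following property. On any subgaussian dataset in $\R^d$, a family of $\phi$-good clusterings with pairwise distances at least $\delta$ has at most $C_0d^R$ members. With probability at least $0.99$, the same holds for all such families on an i.i.d.\ sample of $n\ge C_0d$ points. One can take $R=(2q/\epsilon)^{O(q)}$, where $\epsilon=(\kappa\delta-\phi)/(6+2/\sigma)$.
\item[(b)] Suppose $\phi>\kappa\delta$ and $\delta<1/2$. There are $q$ and $c>0$ such that, for all large $d$, some subgaussian dataset in $\R^d$ has the following property. Given any $e^{cd}$ or fewer clusterings, there is a $\phi$-good two-way clustering at distance at least $\delta$ from all of them. In particular, there are more than $e^{cd}$ $\phi$-good clusterings with pairwise distances at least $\delta$.
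\end{enumerate}
\end{theorem}

\begin{proof}
We derive (a) from five lemmas, whose proofs are in the appendices. Let $K\ge1$. Let $u\in\R^d$ be a random vector with finitely many values, $\|u\|\le1$, $\E u=0$ and covariance $C$. We call $u$ \emph{$K$-diffuse} if
\begin{subequations}
\begin{align}
C&\preceq I/K,\label{eq:d1}\\
\E|u^TMu-\Tr(CM)|&\le 2\|M\|/\sqrt K &&\text{for all symmetric } M,\label{eq:d2}\\
\E\ip{u}{v}^{2r}&\le4\,r!\,K^{1-r}\|v\|^{2r-2}\,v^TCv &&\text{for all } v \text{ and integers } r\ge1.\label{eq:d3}
\end{align}
\end{subequations}
A random view $W$ with finitely many values and mean $\bar W$ is \emph{$K$-diffuse} if two conditions hold for all unit vectors $v\in\R^d$ and $\theta\in\R^q$. First, $\E\ip{v}{(W-\bar W)\theta}^2\le1/K$. Second, $PW\theta$ is $K$-diffuse for every orthogonal projection $P$ with $P\bar W=0$.

The first lemma (Appendix~\ref{app:select}) finds a diffuse random view inside any family, at a cost polynomial in $d$.

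\begin{lemma}\label{lem:select}
For any views $W_1,\dots,W_J$ and any $K\ge 1$, there is a distribution $\nu$ on $[J]$ with $\max_i\nu(i)\le(edq)^{Kq}/J$ such that $W_i$, for $i\sim\nu$, is $K$-diffuse.
\end{lemma}

The second lemma (Appendix~\ref{app:clt}) is the main step. It says that a typical \emph{fixed} data point, projected onto a diffuse random direction, has a nearly Gaussian law.

\begin{lemma}\label{lem:clt}
Let $x$ be subgaussian, and let $u$ be $K$-diffuse with covariance $C$ and independent of $x$. For all $t\ge0$,
\[
\E_x\Big|\E_u\,e^{it\ip{u}{x}}-e^{-t^2x^TCx/2}\Big|\lesssim(1+t)^3K^{-1/208}.
\]
\end{lemma}

Appendix~\ref{app:view} carries this over to $q$-dimensional views and to samples.

\begin{lemma}\label{lem:view}
For $\epsilon\in(0,1)$ there is $K=(2q/\epsilon)^{O(q)}$ with the following property. Let $x$ be subgaussian, let $W$ be a $K$-diffuse random view, and let $B=(I-\bar W^T\bar W)^{1/2}$. Write $\alpha_x$ for the law of $W^Tx$ with $x$ fixed. Then there are matrices $0\preceq S_x\preceq I$ with
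\[
\E_x\,\T\big(\alpha_x,\ N(\bar W^Tx,\,BS_xB)\big)\le\epsilon .
\]
If $\E_x$ instead averages over an i.i.d.\ sample of size $n\ge Kd$, then with probability at least $0.99$ this holds for all $K$-diffuse random views at once, and $\|\E_x\,xx^T\|\le2$.
\end{lemma}

Lemmas~\ref{lem:select} and~\ref{lem:view} turn a large family into a noise model (Appendix~\ref{app:structure}).

\begin{lemma}\label{lem:structure}
Let $\epsilon$ and $K$ be as in Lemma~\ref{lem:view}. There is $C_0=C_0(q,k,\epsilon)\ge K$ with the following property. Suppose a subgaussian dataset has more than $C_0d^{Kq}$ pairs $(W_i,h_i)$ whose clusterings have pairwise distances at least $\delta$. Then some noise model has $\dis\ge\delta-\epsilon$, and a profile within $2\epsilon$ in $\T$ of the profile of one of the pairs. On the event of Lemma~\ref{lem:view} the same holds for a sample, except that $a(\omega)$ need not be subgaussian.
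\end{lemma}

Finally, a noise model pays for disagreement with cut (Appendix~\ref{app:borell}).

\begin{lemma}\label{lem:borell}
Every noise model satisfies $\Cut(\pi)\ge\kappa\cdot\dis$, whether or not $a(\omega)$ is subgaussian.
\end{lemma}

Take $\epsilon$ as in the theorem and $R=Kq$. If the family had more than $C_0d^R$ members, Lemmas~\ref{lem:structure} and~\ref{lem:borell} and \eqref{eq:lip} would give
\[
\kappa(\delta-\epsilon)\le\Cut(\pi)\le\phi+2\epsilon(2+1/\sigma).
\]
As $\kappa\le1$, this forces $\kappa\delta-\phi\le\epsilon(5+2/\sigma)$, contrary to the choice of $\epsilon$. This proves (a).

For (b), choose $s\in(2\delta,1)$ with $s\kappa/2<\phi$. Let $x$ be standard Gaussian with probability $s$, and $0$ otherwise. This satisfies \eqref{eq:subg}. For a unit vector $w$, let $h_w=1$ if $\ip{w}{x}\ge0$ and $h_w=2$ otherwise. Use any view whose first column is $w$.

The noisy view $z+\sigma g$ has law $N(0,\sigma^2I)$ when $x=0$, and $N(0,(1+\sigma^2)I)$ otherwise. Comparing its squared norm with $q(\sigma^2+1/2)$ tells these cases apart, with error tending to $0$ as $q\to\infty$. In the first case, predicting $e_1$ in \eqref{eq:cut} has no loss. In the second, the best predictor has loss $\kappa/2$ (Appendix~\ref{app:borell}). So for a large enough $q$, independent of $d$, every $h_w$ is $\phi$-good.

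Now fix a clustering $Y$. The function $w\mapsto\Pp(x\ne0,\ h_w\ne Y)$ is $1$-Lipschitz on the sphere. Its values at $w$ and $-w$ sum to at least $s$, so its mean is at least $s/2>\delta$. By concentration of measure on the sphere~\cite{vershynin}, there is $c>0$ such that, for large $d$, it is below $\delta$ on at most a fraction $e^{-2cd}$ of the sphere. A union bound over $e^{cd}$ clusterings and their relabelings excludes at most a fraction $k!\,e^{-cd}<1$. Any remaining $w$ will do. Adding clusterings one at a time gives the last claim.
\end{proof}

The case of nearly independent clusterings needs only $q=1$. Standard Gaussian data have exponentially many balanced clusterings with cut exactly $\kappa/2$ and pairwise distances as close to $1/2$ as desired. By (a), no subgaussian dataset achieves this at any smaller cut.

\subsection{General Quality Measures}

The kernel cut entered the proof of (a) only through \eqref{eq:lip} and Lemma~\ref{lem:borell}. Fix $q$ and $k$, and let $Q$ be any continuous function on $\mathcal P$, with larger values preferred. Both $-\Cut$ and the KDAC measure $\CQ$ qualify (Appendix~\ref{app:cq}). Define
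\[
\Delta_Q(\ell)=\sup\{\dis:\ \text{noise models with } Q(\pi)\ge\ell\},\qquad \sup\emptyset=0 .
\]

\begin{theorem}\label{thm:general}
Let $J_d$ be the largest number of pairs $(W_i,h_i)$ on a subgaussian dataset in $\R^d$ that have quality $Q\ge\ell$ and pairwise distances at least $\delta>0$.
\begin{enumerate}
\item[(a)] If $\delta>\Delta_Q(\ell')$ for some $\ell'<\ell$, then $J_d$ is bounded by a polynomial in $d$.
\item[(b)] If $\delta<\Delta_Q(\ell)$, then $J_d\ge e^{cd}$ for some $c>0$ and all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\mathcal P$ is compact, we can choose $0<\epsilon<\delta-\Delta_Q(\ell')$ so that $Q$ changes by at most $\ell-\ell'$ over distance $2\epsilon$. If $J_d>C_0d^{Kq}$, Lemma~\ref{lem:structure} gives a noise model with $Q\ge\ell'$ and $\dis>\Delta_Q(\ell')$. This is impossible.

(b) Fix a noise model with $Q(\pi)\ge\ell$ and $\dis>\delta$. Let $m=\lfloor d/q\rfloor-1$, and let $G$ be a $q\times m$ standard Gaussian matrix independent of $\omega$. Put $x=(a(\omega),S(\omega)^{1/2}G)$, padded with zeros. Conditioning on $\omega$ shows that $x$ is subgaussian. For a unit vector $v\in\R^m$, define $W_v$ by $W_v^T(a,M)=A^Ta+BMv$. It is a view because $A^TA+B^2=I$. Given $\omega$, the vector $z_v=W_v^Tx$ has law $N(A^Ta,BSB)$.

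For each $r>0$ there are exponentially many unit vectors $v$ with pairwise inner products at most $r$ in absolute value. For each of them, independently, draw $h_v$ from $\pi_\omega(\cdot\mid z_v)$, and regard these draws as part of the data point. Every pair $(W_v,h_v)$ has profile $\pi$. As $r\to0$, the law of $(Gv,Gv')$ tends to the product law in total variation, uniformly in $m$. By Cauchy--Schwarz, $h_v$ and any relabeling of $h_{v'}$ then agree with probability at most $\E\|p_\omega\|^2+o(1)$. So $\dist(h_v,h_{v'})\ge\delta$ for small enough $r$.
\end{proof}

\section{Examples and Consequences}

\noindent\textbf{Growth of the Exponent.}
Let $x$ be uniform on $\{\pm1\}^d$. For a set $T$ of $r$ coordinates, cluster the points by the parity $\prod_{i\in T}x_i$. These $\binom dr$ clusterings are balanced and pairwise independent. The view $r^{-1/2}\sum_{i\in T}x_i$ determines the parity, and takes values in a grid of spacing $2/\sqrt r$. Rounding to this grid in \eqref{eq:cut} shows that the cut is at most $2e^{-1/(2r\sigma^2)}$. Take $q=1$, $\delta=1/2$ and $\phi=\kappa/4$, which is of order $\sigma$ for small $\sigma$. The best exponent $R$ then lies between $c\,\sigma^{-2}/\log(1/\sigma)$ and $\sigma^{-O(1)}$.

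\medskip\noindent\textbf{The Effect of Heavy Tails.}
Whitening cannot replace \eqref{eq:subg}. Let $x$ be uniform on $\{\pm\sqrt d\,e_i\}$, which has covariance $I$. Each $w\in\{\pm d^{-1/2}\}^d$ gives a view with values $\pm1$, whose sign has cut at most $2e^{-1/(2\sigma^2)}$. For any $\delta<1/2$, a random choice of exponentially many $w$ gives pairwise distances at least $\delta$. For small $\sigma$ this is far below the line $\phi=\kappa\delta$.

\medskip\noindent\textbf{The Effect of Sample Size.}
A linear number of samples is also needed. Let $X$ be an $n\times d$ Gaussian data matrix with $n=\lfloor d/5\rfloor$. With high probability its $n$ singular values exceed $\sqrt n$. Every vector in $\{\pm1\}^n$ then equals $Xw$ for some $\|w\|\le1$, and adding a null vector makes $\|w\|=1$. As in the last example, there are exponentially many good alternatives.

\medskip\noindent\textbf{Finding the User's Clustering.}
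Suppose that the dataset is known, and that a user has a $\phi$-good clustering $h^*$ in mind and is willing to label a few points.

\begin{corollary}\label{cor:labels}
Fix $\delta>\phi/\kappa$. On any subgaussian dataset, $O(\log d)$ random labeled points suffice to find $h$ with $\Pp(h\ne h^*)\le\delta$, with probability at least $0.99$. For $\delta<\min\{\phi/\kappa,1/2\}$ and a suitable fixed $q$, some subgaussian datasets require $\Omega(d)$ labels, even if the points are chosen adaptively.
\end{corollary}

\begin{proof}
Take $\delta'\in(\phi/\kappa,\delta)$ and a maximal family of $\phi$-good clusterings with pairwise distances at least $\delta'$. It has at most $C_0d^R$ members, and one of them is within $\delta'$ of $h^*$. Among its members and their relabelings, output the one with the fewest errors on the labeled points. By Hoeffding's inequality, $O(\log(k!\,C_0d^R)/(\delta-\delta')^2)$ labels suffice.

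For the lower bound, use the dataset of Theorem~\ref{thm:main}(b) for a slightly larger $\delta$, and let $h^*=h_w$ with $w$ uniform. Fix all randomness other than $w$. A method that sees $m$ labels has at most $2^m$ possible outputs. If $2^m\le e^{cd}$, the union bound in that proof shows that it succeeds with probability at most $k!\,e^{-cd}$.
\end{proof}

\section{Conclusions}

For subgaussian data, the largest possible number of alternative clusterings jumps from polynomial to exponential at the best trade-off between quality and novelty that a noise model can achieve. For the kernel cut and $\delta<1/2$, this trade-off is the line $\phi=\kappa\delta$ once the view dimension may be any constant. Below the line, every procedure that keeps producing good and novel clusterings stops after polynomially many rounds.

Our results count solutions, and do not show that ISM or any other efficient algorithm finds them. The exponent $R$ is large, and we have not optimized it. Its true order remains open, as does a closed form for $\Delta_{\CQ}$.

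\begin{appendices}

\section{Proof for Lemma~\ref{lem:select}}\label{app:select}

Let $w_i=\mathrm{vec}(W_i)/\sqrt q$, a unit vector in $\R^{dq}$, and let $\Lambda=Kq$. For $\rho\succ0$ with $\Tr\rho=1$ and $m\in\R^{dq}$, put
\[
Z(\rho,m)=\sum_{i=1}^J\exp\Big(\Lambda\big[w_i^T(\log\rho)w_i-\|w_i-m\|^2\big]\Big).
\]
Each term is at most $1$, and $\sup Z\ge Z(I/(dq),0)=J(edq)^{-\Lambda}$. Take a maximizing sequence, along which $m$ is necessarily bounded. Pass to a subsequence on which $\rho$, $m$ and the terms divided by their sum converge. Call the limits $\rho$, $m$ and $\nu$. Then $\nu(i)\le(edq)^\Lambda/J$. Write $w=w_i$ and $W=W_i$ for $i\sim\nu$.

Replacing $m$ by $m+v$ along the sequence multiplies $Z$ by at most $1+o(1)$. In the limit,
\[
\E\exp\big(2\Lambda\ip{w-m}{v}\big)\le\exp\big(\Lambda\|v\|^2\big)\quad\text{for all } v.
\]
Expanding at $v=0$ gives $\E w=m$ and $\mathrm{Cov}(w)\preceq I/(2\Lambda)$. Thus $\E\ip{v}{(W-\bar W)\theta}^2\le1/(2K)$ for unit $v\in\R^d$ and $\theta\in\R^q$.

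Similarly, for symmetric $H$, replace $\rho$ by $e^{\log\rho+H}/\Tr e^{\log\rho+H}$. The Golden--Thompson inequality $\Tr e^{\log\rho+H}\le\Tr(\rho e^H)$ gives, in the limit,
\begin{equation}\label{eq:gt}
\E\,e^{\Lambda w^THw}\le\big(\Tr\rho e^H\big)^\Lambda .
\end{equation}
Equality holds at $H=0$, so the gradients agree there and $\rho=\E ww^T$.

Let $u=PW\theta$ with $P\bar W=0$ and $\|\theta\|=1$. Then $\|u\|\le1$, $\E u=0$ and $C\preceq I/(2K)$, which gives \eqref{eq:d1}. For symmetric $M=PMP$, take $H=\theta\theta^T\otimes M$. Then $w^THw=u^TMu/q$ and $\Tr\rho e^H=1+\Tr(C(e^M-I))/q$. So \eqref{eq:gt} yields
\begin{equation}\label{eq:mgf}
\E\,e^{Ku^TMu}\le\exp\big(K\Tr C(e^M-I)\big).
\end{equation}

For \eqref{eq:d2}, we may assume $M=PMP$ and $\|M\|\le1$. Apply \eqref{eq:mgf} to $\pm M/\sqrt K$, and use $e^y-1\le y+y^2$ for $|y|\le1$. This gives $\E\exp(\sqrt K|u^TMu-\Tr CM|)\le2e$. Jensen's inequality and $\log(2e)\le2$ finish the bound.

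For \eqref{eq:d3}, we may assume $v=Pv$ and $\|v\|=1$. Take $M=vv^T$. Since $2Kv^TCv\le1$,
\[
\frac{K^r}{r!}\,\E\ip{u}{v}^{2r}\le\E\,e^{K\ip uv^2}-1\le e^{2Kv^TCv}-1\le4K\,v^TCv .
\]
\qed

\section{Proof for Lemma~\ref{lem:clt}}\label{app:clt}

We replace the coordinates of $u$ by Gaussian ones in order of decreasing variance, one interval at a time. The error of each step is a correlation between $x$ and a function of $x$. We show that this function can be estimated from a noisy copy of $x$ that carries little information. A subgaussian vector cannot correlate much with such an estimate.

\medskip\noindent\textbf{Setup.}
We may assume $t\ge1$, since $tx$ is subgaussian for $t\le1$. We may also assume $t\le K^{3/16}$, since the claim is trivial otherwise. Pad with zeros so that $d+1$ is a power of two, and choose coordinates with $C=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\cdots)$. As $\Tr C\le1$,
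\begin{equation}\label{eq:lam}
\lambda_a\le\min\{1/K,\,1/a\}.
\end{equation}
Let $\chi(z)=\E_ue^{it\ip uz}$. Let $x_{<a}$ be $x$ with the coordinates from $a$ onward set to zero, and define $x_{\le a}$ likewise. For an interval $\J=\{a,\dots,a'\}$ with coordinate projection $\Pi$, put $V=x^T\Pi Cx$ and
\[
\mathrm{err}(\J)=\E_x\big|\chi(x_{\le a'})-\chi(x_{<a})\,e^{-t^2V/2}\big| .
\]
By telescoping, the left side of Lemma~\ref{lem:clt} is at most $\sum_\J\mathrm{err}(\J)$ for any partition of $[d]$ into intervals.

Let $F=F(u)$ be complex with $|F|\le1$, and put $v_F=\E_u[uF]$ and $M_F=\E_u[(uu^T-C)F]$. The variables $u_a/\sqrt{\lambda_a}$ with $\lambda_a>0$ are orthonormal. Bessel's inequality and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:bessel}
v_F=C^{1/2}b\ \text{ with }\|b\|\le1,\qquad \E_u[uu^TF]=C^{1/2}GC^{1/2}\ \text{ with }\|G\|\le1 .
\end{equation}
By duality, \eqref{eq:d2} bounds the trace norms of the real and imaginary parts of $M_F$ by $2/\sqrt K$. Hence
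\begin{equation}\label{eq:trace}
\|M_F\|_1\le4/\sqrt K .
\end{equation}

We need one consequence of \eqref{eq:subg}. Let $M\succeq0$ and $s\ge 0$ with $s\|M\|\le1/4$. For $g$ standard Gaussian,
\begin{equation}\label{eq:quad}
\E\,e^{s\,x^TMx}=\E\,e^{\ip{x}{(2sM)^{1/2}g}}\le\det(I-2sM)^{-1/2}\le e^{s\Tr M+2s^2\Tr M^2}.
\end{equation}

\begin{sublemma}\label{sub:info}
Let $y$ be jointly distributed with $x$, with mutual information $\MI(x;y)$. Let $v(y)$ be a vector, and let $M(y)$ be a symmetric matrix with $\|M(y)\|\le\mu$. Both may be complex. Then
\[
\E|\ip{x}{v(y)}|\lesssim\sqrt{(1+\MI(x;y))\,\E\|v(y)\|^2},\qquad
\E|x^TM(y)x|\lesssim\E\|M(y)\|_1+\mu\MI(x;y).
\]
\end{sublemma}

\begin{proof}
It suffices to treat real $v$ and $M$. The Donsker--Varadhan inequality says that $\E f(x,y)\le\MI(x;y)$ whenever $\E_xe^{f(x,y_0)}\le1$ for every fixed $y_0$. For the first bound, take $f=s|\ip xv|-s^2\|v\|^2/2-\log2$ and optimize over $s>0$. For the second, take $f=(x^T|M|x-2\|M\|_1)/(4\mu)$, where $|M|=(M^2)^{1/2}$. This is admissible by \eqref{eq:quad}.
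\end{proof}

We will take $y$ with coordinates $s_ax_a+\xi_a$, where $|s_a|\le1$ and the $\xi_a\sim N(0,N_a)$ are independent. Comparing the law of $y$ given $x$ with the law of $\xi$, and using $\E x_a^2\le1$, gives
\begin{equation}\label{eq:channel}
\MI(x;y)\le\sum_a\frac1{2N_a},
\end{equation}
where the sum runs over the observed coordinates.

\begin{sublemma}\label{sub:block}
If $\J=\{m/2,\dots,m-1\}$ for a power of two $m\ge2$, then $\mathrm{err}(\J)\lesssim t^3K^{-1/16}$.
\end{sublemma}

\begin{proof}
For $s\in[0,1]$, let $z=x_{<m/2}+s\Pi x$ and $F=e^{it\ip uz}$. Since $\ip{x}{\Pi Cz}=sV$,
\[
\frac{d}{ds}\Big[\chi(z)\,e^{-t^2(1-s^2)V/2}\Big]=it\,e^{-t^2(1-s^2)V/2}\;x^T\Pi\big(v_F-it\chi(z)Cz\big).
\]
Let $\tilde\chi$ be $\chi(z)$ with its real and imaginary parts rounded toward zero to multiples of $1/K$. Put $\psi=\Pi(v_F-it\tilde\chi Cz)$. As $|\chi(z)-\tilde\chi|\le2/K$ and $\E V\le1$,
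\begin{equation}\label{eq:stein}
\mathrm{err}(\J)\le t\sup_s\E|\ip x\psi|+2t^2/K .
\end{equation}

\emph{Estimating $\psi$ from a noisy copy.}
Fix $s$ and let $L=K^{1/16}$. Let $N$ be diagonal, with $N_a=L^2\sqrt{a/m}$ for $a<m$ and $N_a=0$ otherwise. By \eqref{eq:lam},
\begin{equation}\label{eq:N}
\|N\|\le L^2,\qquad\|C^{1/2}N\|\le L^2/\sqrt m,\qquad\Tr(NCNC)\le L^4/m .
\end{equation}
Let $y=z+\xi$ with an independent $\xi\sim N(0,N)$. The variable $\tilde\chi$ takes at most $(2K+1)^2$ values, so \eqref{eq:channel} gives
\[
\MI\big(x;(y,\tilde\chi)\big)\le m/L^2+2\log(3K).
\]
Define the following function of $(y,\tilde\chi)$:
\[
\hat\psi=\Pi\Big(\E_u\big[u\,e^{it\ip uy+t^2u^TNu/2}\big]-it\tilde\chi\,Cy\Big).
\]
The variable $\mathcal E(u)=e^{it\ip u\xi+t^2u^TNu/2}$ has mean $1$ over $\xi$, so $\E_\xi\hat\psi=\psi$. Jensen's inequality and Lemma~\ref{sub:info} give
\begin{equation}\label{eq:key}
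\big(\E|\ip x\psi|\big)^2\le\big(\E|\ip x{\hat\psi}|\big)^2\lesssim\big(m/L^2+\log(3K)\big)\,\E\|\hat\psi\|^2 .
\end{equation}

\emph{Size of the estimate.}
Write $\hat\psi=\psi+it\,\Pi M\xi+\Xi$, where
\[
M=\E_u[uu^TF]-\tilde\chi C,\qquad \Xi=\Pi\,\E_u\big[uF\,(\mathcal E(u)-1-it\ip u\xi)\big].
\]
For the first term, \eqref{eq:bessel} and \eqref{eq:lam} give
\[
\E\|\psi\|^2\le2\lambda_{m/2}+2t^2\sum_{a\in\J}\lambda_a^2\lesssim t^2\min\{1/K,1/m\}.
\]
For the second, \eqref{eq:trace} gives $\|M\|_1\le6/\sqrt K$. Also, \eqref{eq:bessel} and \eqref{eq:N} give $\|\Pi MN\|\le2\|\Pi C^{1/2}\|\,\|C^{1/2}N\|\lesssim L^2/m$. Hence
\[
\E_\xi\|\Pi M\xi\|^2=\Tr(\Pi MNM^*)\le\|\Pi MN\|\,\|M\|_1\lesssim\frac{L^2}{m\sqrt K}.
\]
For the third, let $u'$ be an independent copy of $u$, and let $\Gamma=t^2u^TNu'$. Gaussian integration shows that
\[
\E_\xi\Big[(\mathcal E(u)-1-it\ip u\xi)\,\overline{(\mathcal E(u')-1-it\ip{u'}\xi)}\Big]=e^\Gamma-1-\Gamma .
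\]
Therefore, by Cauchy--Schwarz,
\[
\E_\xi\|\Xi\|^2\le\E\big[|u^T\Pi u'|\,|e^\Gamma-1-\Gamma|\big]\le\sqrt{\E(u^T\Pi u')^2}\ \sum_{r\ge2}\frac{\sqrt{\E\Gamma^{2r}}}{r!}.
\]
Here $\E(u^T\Pi u')^2=\sum_{a\in\J}\lambda_a^2\le2/m$. Applying \eqref{eq:d3} with $v=t^2Nu'$, and then \eqref{eq:N}, gives $\E\Gamma^{2r}\le4\,r!\,K^{1-r}(tL)^{4r}/m$. Since $(tL)^2\le\sqrt K$,
\[
\E_\xi\|\Xi\|^2\lesssim\frac{\sqrt K}{m}\sum_{r\ge2}\frac{1}{\sqrt{r!}}\Big(\frac{(tL)^2}{\sqrt K}\Big)^r\lesssim\frac{(tL)^4}{m\sqrt K}.
\]
Together, $\E\|\hat\psi\|^2\lesssim t^2\min\{1/K,1/m\}+t^4K^{-1/4}/m$. The right side of \eqref{eq:key} is thus $\lesssim t^4K^{-1/8}$, and \eqref{eq:stein} gives the claim.
\end{proof}

There are about $\log d$ such blocks, which is too many to sum over. The next bound handles many blocks of small variance at once.

\begin{sublemma}\label{sub:light}
Let $\J=\{a,\dots,a'\}$ satisfy $a\lambda_a\le\beta$ for some $\beta\in(0,1]$, and let $\tau=\Tr(\Pi C)$. Then $\mathrm{err}(\J)\lesssim t^3(\beta^{1/4}+\tau^{3/2}+K^{-1/2})$.
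\end{sublemma}

\begin{proof}
Let $F=e^{it\ip{u}{x_{<a}}}$ and $\zeta=\ip{u}{\Pi x}$, so that $\E_u\zeta^2=V$. Then $\mathrm{err}(\J)=\E_x|\E_u[F(e^{it\zeta}-e^{-t^2V/2})]|$. By Taylor's theorem,
\[
e^{it\zeta}-e^{-t^2V/2}=p+O\big(t^3|\zeta|^3+t^3V^{3/2}\big),\qquad p=it\zeta-\tfrac{t^2}{2}(\zeta^2-V).
\]
By Jensen's inequality, \eqref{eq:subg}, and \eqref{eq:d2} with $M=\Pi$,
\[
\E V^{3/2}\le\E|\zeta|^3\lesssim\E\|\Pi u\|^3\lesssim\tau^{3/2}+\E\big|\|\Pi u\|^2-\tau\big|\lesssim\tau^{3/2}+K^{-1/2}.
\]

It remains to bound $\E_x|\E_u[Fp]|$. Let $y=x_{<a}+\beta^{1/4}g_{<a}$ with an independent standard Gaussian $g$, and let $F'=e^{it\ip uy}$. Then $\E|F-F'|^2\le t^2\sqrt\beta$ and $\E|p|^2\lesssim t^4$. So replacing $F$ by $F'$ costs $O(t^3\beta^{1/4})$. Now
\[
\E_u[F'p]=it\,x^T\Pi v_{F'}-\tfrac{t^2}2\,x^T\Pi M_{F'}\Pi x ,
\]
where $v_{F'}$ and $M_{F'}$ depend only on $y$. By \eqref{eq:channel}, $1+\MI(x;y)\lesssim a/\sqrt\beta$. By \eqref{eq:bessel} and \eqref{eq:trace},
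\[
\|\Pi v_{F'}\|^2\le\lambda_a,\qquad\|\Pi M_{F'}\Pi\|\le2\lambda_a,\qquad\|\Pi M_{F'}\Pi\|_1\le4/\sqrt K .
\]
Lemma~\ref{sub:info} and $a\lambda_a\le\beta$ then give $\E|\E_u[F'p]|\lesssim t\beta^{1/4}+t^2(K^{-1/2}+\sqrt\beta)$.
\end{proof}

\noindent\textbf{Choosing the partition.}
Let $\eta=K^{-1/208}$ and $\beta=\eta^{12}$. Let $\tau_j$ be the trace of $C$ on the block $\{2^j,\dots,2^{j+1}-1\}$, and let $b_j=2^j\lambda_{2^j}$. Then $\tau_j\le b_j$, and $b_j\le2\tau_{j-1}$ for $j\ge1$, so $\sum_jb_j\le3$. Call a block \emph{heavy} if $b_j>\beta$. There are at most $3/\beta$ heavy blocks.

Scan the blocks from left to right. If the first unused block is heavy, make it an interval by itself. Otherwise its trace is at most $\beta\le\eta^2$. In that case start a \emph{light} interval there, and extend it by whole blocks for as long as its trace stays at most $\eta^2$.

Each light interval that does not end at $d$ has trace above $\eta^2$ once the next block is added. These enlarged intervals cover each block at most twice, so there are at most $3/\eta^2$ light intervals. The sum of $\tau^{3/2}$ over them is at most $\eta$. Lemmas~\ref{sub:block} and~\ref{sub:light} give
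\[
\sum_\J\mathrm{err}(\J)\lesssim t^3\Big(\frac{K^{-1/16}}{\beta}+\frac{\beta^{1/4}+K^{-1/2}}{\eta^2}+\eta\Big)\lesssim t^3\eta ,
\]
since $K^{-1/16}=\eta^{13}$. \qed

\section{Proof for Lemma~\ref{lem:view}}\label{app:view}

The argument uses the data only through three quantities, where the suprema run over $K$-diffuse vectors $u$:
\[
E_1(t)=\sup_u\E_x\big|\E_ue^{it\ip ux}-e^{-t^2x^TCx/2}\big|,\quad
E_2=\sup_u\E_x(x^TCx-\Tr C)_+,\quad E_3=\|\E_xxx^T\|.
\]
For subgaussian $x$,
\begin{equation}\label{eq:three}
E_1(t)\lesssim(1+t)^3K^{-1/208},\qquad E_2\lesssim K^{-1/2},\qquad (E_3-1)_+\lesssim K^{-1/2}.
\end{equation}
The first bound is Lemma~\ref{lem:clt}. The second follows from \eqref{eq:quad} with $s=\sqrt K/4$, using $\Tr C^2\le1/K$ and $y_+\le e^{sy}/s$. The third holds because $E_3\le1$.

For a sample of size $n\ge Kd$, \eqref{eq:three} holds in expectation. Indeed, with independent random signs $\varepsilon_i$, both $\E\|\frac1n\sum\varepsilon_ix_i\|$ and $\E\|\frac1n\sum\varepsilon_ix_ix_i^T\|$ are $\lesssim\sqrt{d/n}$, the latter by the standard net argument~\cite{vershynin}. So the classes
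\[
\{\ip vx:\|v\|\le1\}\quad\text{and}\quad\{x^TCx-b:\ C\succeq0,\ \Tr C\le1,\ 0\le b\le1\}
\]
have Rademacher complexity $\lesssim K^{-1/2}$. The integrands of $E_2$ and $E_3$, and the absolute real and imaginary parts in $E_1$, are built from these classes by Lipschitz maps, convex combinations and sums. Symmetrization and the contraction inequality show that sampling adds $O((1+t)^2K^{-1/2})$ to the first bound, and $O(K^{-1/2})$ to the others.

Now let $W$ be $K$-diffuse. Let $I-P$ project onto a $q$-dimensional subspace that contains the columns of $\bar W$. Put $U=PW$ and $\Sigma_x=\E_W[U^Txx^TU]$. For unit $\theta$, let $C_\theta$ be the covariance of $U\theta$, so that $\theta^T\Sigma_x\theta=x^TC_\theta x$. Fix $r\in(0,1)$. We make three approximations.

\emph{Step 1.} We have $W=\bar W+U+(I-P)(W-\bar W)$, and the last term has mean squared Frobenius norm at most $q^2/K$. Replacing $W^Tx$ by $\bar W^Tx+U^Tx$ therefore costs at most $q\sqrt{E_3/K}$ in $\E_x\T$.

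\emph{Step 2.} We replace the law of $U^Tx$ by $N(0,\Sigma_x)$. Convolve both with $N(0,r^2I)$, at cost $2r\sqrt q$, and call the densities $p_x$ and $p'_x$. Their distance in $\T$ is at most $\int(p_x-p_x')_+$. Use Chebyshev's inequality for $p_x$ outside the ball of radius $1/r$, and Fourier inversion inside it. This gives
\[
\E_x\int(p_x-p'_x)_+\le qr^2(E_3+1)+r^{-q}\int_{\R^q}E_1(\|\theta\|)\,e^{-r^2\|\theta\|^2/2}\,d\theta .
\]

\emph{Step 3.} Let $\Delta_x$ be the positive part of the top eigenvalue of $\Sigma_x-B^2$. For unit $\theta$, we have $\Tr C_\theta\le\E\|(W-\bar W)\theta\|^2=\theta^TB^2\theta$. Take an $r$-net of the unit sphere of size at most $(3/r)^q$. As $\|\Sigma_x-B^2\|\le\Tr\Sigma_x+1$,
\[
\E_x\Delta_x\le(3/r)^qE_2+2r(qE_3+1).
\]
Let $B_x=(B^2+\Delta_xI)^{1/2}$, and let $S_x=B_x^+\Sigma_xB_x^+$, where $B_x^+$ is the pseudoinverse. Since $\Sigma_x\preceq B_x^2$, we have $0\preceq S_x\preceq I$ and $\Sigma_x=B_xS_xB_x$. Also $\|B_x-B\|\le\sqrt{\Delta_x}$. Coupling $B_xS_x^{1/2}g$ with $BS_x^{1/2}g$ replaces $N(0,\Sigma_x)$ by $N(0,BS_xB)$, at mean cost at most $\sqrt{q\,\E_x\Delta_x}$.

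The sum of the three bounds does not depend on $W$. By \eqref{eq:three} and Jensen's inequality, it is
\[
\lesssim q\sqrt r+(2/r)^{O(q)}K^{-1/208},
\]
in expectation in the case of a sample. Take $r$ to be a small multiple of $\epsilon^2/q^2$. Then take $K=(2q/\epsilon)^{O(q)}$ so large that the bound is at most $\epsilon/200$ and $\E(E_3-1)_+\le1/200$. Markov's inequality gives the statement for samples. \qed

\section{Proof for Lemma~\ref{lem:structure}}\label{app:structure}

Partition the compact set $\mathcal P$ into $N_0$ cells of diameter at most $\epsilon$, and put $C_0=N_0(eq)^{Kq}/\epsilon$. All the profiles lie in $\mathcal P$. So one cell contains the profiles of more than $(edq)^{Kq}/\epsilon$ pairs, and we keep only those. Lemma~\ref{lem:select} gives a distribution $\nu$ on them with $\max_i\nu(i)\le\epsilon$, under which the view is $K$-diffuse.

For a data point $\omega$, let $\tilde\pi_\omega$ be the law of $(W_i^Tx(\omega),h_i(\omega))$ for $i\sim\nu$. Keep the label, and move the first coordinate along an optimal coupling to the Gaussian of Lemma~\ref{lem:view}. Call the result $\pi_\omega$. The couplings can be chosen measurably in $\omega$~\cite[Corollary~5.22]{villani}.

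These laws form a noise model. To see this, let $V\in\R^{d\times q}$ have orthonormal columns whose span contains the columns of $\bar W$. Put $a=V^Tx$ and $A=V^T\bar W$. Then $A^Ta=\bar W^Tx$ and $A^TA=\bar W^T\bar W\preceq I$, and $a$ is subgaussian whenever $x$ is.

By Lemma~\ref{lem:view}, the profile $\E\pi_\omega$ is within $\epsilon$ of $\E\tilde\pi_\omega$. The latter is the $\nu$-average of the profiles in the cell. By convexity of $\T$, it is within $\epsilon$ of each of them. Finally, the labels were not moved, so for independent $i,i'\sim\nu$,
\[
\dis=\E_{i,i'}\,\Pp(h_i\ne h_{i'})\ge\delta\,\Pp(i\ne i')\ge\delta-\epsilon .
\]
\qed

\section{Proof for Lemma~\ref{lem:borell}}\label{app:borell}

By \eqref{eq:cut}, $\Cut$ is a minimum of linear functions of the law. Hence $\Cut(\E\pi_\omega)\ge\E\Cut(\pi_\omega)$, and it suffices to prove $\Cut(\pi_\omega)\ge\kappa(1-\|p_\omega\|^2)$.

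Under $\pi_\omega$ we can write $z=m+M\zeta$, with $\zeta\sim N(0,I_q)$ and $\|M\|\le1$. Jointly with $h$, the noisy view has the law of
\[
m+M(\zeta+\sigma g)+\sigma(I-MM^T)^{1/2}g',
\]
where $g'$ is a further independent standard Gaussian. This is a randomized function of $\zeta+\sigma g$. So replacing $z$ by $\zeta$ can only decrease the cut.

Fix a label $c$ of probability $p\in(0,1)$, and let $f(\zeta)=\Pp(h=c\mid\zeta)$. Two conditionally independent draws $\zeta,\zeta'$ given $\zeta+\sigma g$ are standard Gaussians with correlation $\rho=1/(1+\sigma^2)$, and
\[
\E\,\Pp(h=c\mid\zeta+\sigma g)^2=\E f(\zeta)f(\zeta').
\]
Let $b$ be the $p$-quantile of $N(0,1)$. Let $\Psi(r)$ be the probability that two $r$-correlated standard normal variables are both at most $b$. Borell's theorem~\cite{borell} states that $\E f(\zeta)f(\zeta')\le\Psi(\rho)$ for every $f:\R^q\to[0,1]$ of mean $p$, with equality for indicators of halfspaces.

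We have $\Psi(0)=p^2$ and $\Psi(1)=p$, and Plackett's formula~\cite{plackett} reads
\[
\Psi'(r)=\frac{e^{-b^2/(1+r)}}{2\pi\sqrt{1-r^2}} .
\]
The interval $[\rho,1]$ carries a share $\kappa$ of the integral of $(1-r^2)^{-1/2}$ over $[0,1]$. The numerator is nondecreasing in $r$, so it can only raise this share. Thus $p-\Psi(\rho)\ge\kappa(p-p^2)$. Summing over the labels proves the lemma. For a halfspace through the origin, $b=0$ and equality holds, so its cut is $\kappa/2$. \qed

\section{Continuity of the KDAC Quality}\label{app:cq}

Rescaling the kernel does not change \eqref{eq:cq}, so take it to be $e^{-\|z-z'\|^2/2\sigma^2}$. For $\eta>0$, let $\CQ_\eta$ be \eqref{eq:cq} with $D+\eta$ in place of $D$. Its integrand is bounded and Lipschitz. The integrand also depends on $\pi$ continuously in the supremum norm, because $D$ and $\E e_h$ do. Hence $\CQ_\eta$ is continuous.

By the Schur test with weight $\sqrt D$, the normalized kernel defines an operator of norm at most $1$ on $L^2(\pi)$. Its quadratic form equals $\CQ$ at $f=e_h-\E e_h$, and $\CQ_\eta$ at $f\sqrt{D/(D+\eta)}$. As $\|f\|^2\le2$ pointwise,
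\[
|\CQ-\CQ_\eta|\le4\sqrt{\E[\eta/(D(z)+\eta)]}.
\]
Split the ball of radius $r$ into $N_r$ cells of diameter at most $\sigma$. On a cell of mass $m$ we have $D\ge m/\sqrt e$. So, on $\mathcal P$,
\[
\E[\eta/(D(z)+\eta)]\le2q/r^2+\sqrt e\,\eta N_r .
\]
Letting $\eta\to0$ and then $r\to\infty$ shows that $\CQ_\eta\to\CQ$ uniformly on $\mathcal P$. Therefore $\CQ$ is continuous. \qed

\end{appendices}
\end{document}
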